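# Discrete Splines as Sliding Interpolants

Claude

*Autonomous unpublished manuscript*

### Short Proofs of the Falling Factorial Theorems

**Abstract.** Tibshirani (2020) proved that the falling factorial functions are discrete integrals of step functions, so that on their span the $k$th derivative and the $k$th discrete derivative coincide. From this he derived an interpolation formula, and exact representations of total variation and Sobolev functionals in terms of divided differences. We give short, self-contained proofs of these theorems, for all degrees and arbitrary design points. Each comes directly from one observation: every polynomial piece of a function in the span interpolates that function at $k+1$ consecutive design points. The argument also extends the banded Sobolev representation to all derivative orders, and gives its matrix in closed form in the cubic case.

## 1 Introduction

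Suppose we wish to estimate a regression function from noisy values at points $x_1<\cdots<x_n$. We can penalize the derivatives of a candidate function, or we can penalize the divided differences of its values at these points. The first choice is convenient for theory and prediction, and the second leads to banded computations. It is therefore useful to have a function space on which one kind of penalty converts exactly into the other.

### 1.1 Motivation

The span $\mathcal H^k_n$ of the $k$th degree falling factorial basis is such a space. It arose in work on trend filtering (Tibshirani, 2014; Wang et al., 2014). Tibshirani (2020), cited below as [T], identified it as a space of discrete splines and developed its theory.

That theory rests on Theorem 2 of [T], which constructs the basis by discrete integration. Its content is the *matching derivatives* property: for $f\in\mathcal H^k_n$, the $k$th derivative at a point $x>x_k$ equals $k!$ times the divided difference of $f$ at $x$ and the $k$ preceding design points. The hardest result built on it is Theorem 5 of [T]: when $k=2m-1$, the integral $\int_a^b (D^mf)^2$ is a *banded* quadratic form in the $m$th divided differences of $f$.

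These results look surprising, because the centers of a divided difference lie in different polynomial pieces of $f$. The explanation is that a single piece, continued to the left, passes through the values of $f$ at all of these centers. We check this directly from the definition of the basis. After that, each theorem is a statement about one polynomial at a time.

### 1.2 Summary

Section 2 collects definitions and discusses earlier work. The rest of the paper proceeds as follows, with results of [T] numbered as in its arXiv version.

- Section 3 proves the local interpolation property (Lemma 1). It then deduces matching derivatives and the construction by discrete integration (Theorem 1, which contains Theorem 2 of [T]).
- Section 4 proves the interpolation formula (Theorem 2, which is Theorem 3 of [T]) and the converse to matching derivatives.
- Section 5 proves the total variation and Sobolev representations (Theorems 3 and 4, which contain Theorems 4 and 5 of [T]). The extension to linear functionals and the explicit cubic matrix follow.

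We use no result of [T]. The only outside ingredient is Newton's formula for a polynomial. Theorems 1 and 7 of [T], on ordinary natural splines and the Bohlmann–Whittaker filter, are separate from the theory of discrete splines and are not treated here.

### 1.3 Notation

Fix integers $k\ge0$ and $n\ge k+1$, and design points $a\le x_1<\cdots<x_n\le b$. Set $x_{n+1}=b$. We write $x_{i:j}=\{x_i,\ldots,x_j\}$, which is empty if $j<i$, and $1_t(x)=1\{x>t\}$. The vector of values of $f$ at the design points is $f(x_{1:n})$. Piecewise polynomials are differentiated piece by piece, with the left piece used at a knot.

## 2 Background

### 2.1 Divided differences

Divided differences at distinct centers are defined by $f[z]=f(z)$ and

$$
f[z_1,\ldots,z_{r+1}]=\frac{f[z_2,\ldots,z_{r+1}]-f[z_1,\ldots,z_r]}{z_{r+1}-z_1}. \tag{1}
$$

They are linear in $f$ and depend only on its values at the centers. Let $\eta(x;z_{1:r})=\prod_{\ell=1}^r(x-z_\ell)$, with the empty product equal to 1. If $f$ vanishes on $z_{1:r}$, then (1) gives

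$$
f[z_1,\ldots,z_r,x]=f(x)/\eta(x;z_{1:r}). \tag{2}
$$

Newton's formula (see de Boor, 2005) states that a polynomial $p$ of degree at most $k$ satisfies, for any distinct $z_1,\ldots,z_{k+1}$,

$$
p(x)=\sum_{r=0}^k p[z_1,\ldots,z_{r+1}]\,\eta(x;z_{1:r}). \tag{3}
$$

Differentiating $k$ times yields

$$
D^kp=k!\,p[z_1,\ldots,z_{k+1}]. \tag{4}
$$

### 2.2 Discrete splines

Define polynomials

$$
q_j=\begin{cases}\eta(\cdot\,;x_{1:(j-1)})/(j-1)! & \text{if } 1\le j\le k+1,\\[2pt] \eta(\cdot\,;x_{(j-k):(j-1)})/k! & \text{if } k+2\le j\le n.\end{cases}
$$

The *falling factorial basis* consists of the functions

$$
h^k_j=\begin{cases}q_j & \text{if } 1\le j\le k+1,\\ q_j\cdot 1_{x_{j-1}} & \text{if } k+2\le j\le n,\end{cases} \tag{5}
$$

on $[a,b]$, and $\mathcal H^k_n$ is their span.

The knots $x_{k+1},\ldots,x_{n-1}$ cut $[a,b]$ into *cells*

$$
I_{k+1}=[a,x_{k+1}],\qquad I_i=(x_{i-1},x_i]\ \ \text{for } k+1<i<n,\qquad I_n=(x_{n-1},b].
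$$

(If $n=k+1$, there is just one cell, $I_n=[a,b]$.) To the cell $I_i$ we attach the *window* $X_i=x_{(i-k):i}$, a set of $k+1$ consecutive design points.

**Historical remarks.** Discrete splines go back to Mangasarian and Schumaker (1971). Wang et al. (2014) inverted the matrix $(h^k_j(x_i))$ for arbitrary designs, using a recursion in the degree. This gives the coefficient and total variation formulas below.

For the statements about discrete derivatives at all $x$, and for the Sobolev representation, the only earlier proofs we know are those of [T]. There, an identity for Newton polynomials is lifted to a "lateral recursion" by induction on the order of differencing. A second induction, on the degree, gives matching derivatives. Three more lemmas give a dual basis. The Sobolev theorem then takes about four further pages, which apply $2m$ rounds of row and column differencing to a dense Gram matrix and track the cancellations in interior and boundary cases.

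The ingredients of our argument have clear precedents.

- The statement of Lemma 1 is equivalent to the implicit interpolation formula in Corollary 2 of [T]. It is obtained there as a consequence of the dual basis.
- The fact that truncating a Newton polynomial does not change its values at its roots is familiar from discrete B-splines (de Boor, 1976; see also the proof of Lemma 7 in [T]). A remark after Corollary 1 of [T] also notes that matching derivatives is easy at the design points themselves.
- Interpolants on consecutive windows, which differ by multiples of Newton polynomials, are used by Favard (1940) and de Boor (1975).
- Davydov (2023) studies polynomial patches that agree at shared nodes, and relates them to discrete splines on evenly spaced grids.
- Assembling a penalty matrix cell by cell is standard for finite elements and B-splines (for example, Wood, 2017).

Our contribution is to prove the local property first, straight from (5), and to show that it replaces both the lateral recursion and the matrix calculation.

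## 3 Falling factorials

### 3.1 Local interpolation

The following lemma drives the whole paper.

**Lemma 1.** *Let $f=\sum_{j=1}^n\alpha_jh^k_j$. For $k+1\le i\le n$, let $p_i=\sum_{j=1}^i\alpha_jq_j$, a polynomial of degree at most $k$. Then*

$$
f=p_i\quad\text{on } I_i\cup X_i.
$$

*Proof.* Let $x\in I_i\cup X_i$. If $j>i$, then $x\le x_i\le x_{j-1}$, so $h^k_j(x)=0$. If $j\le i$, then $h^k_j(x)=q_j(x)$ by definition, unless $j\ge k+2$ and $x\le x_{j-1}$. In that case $x\notin I_i$, so $x=x_\ell$ with $j-k\le i-k\le\ell\le j-1$. Thus $x$ is a root of $q_j$, and again $h^k_j(x)=0=q_j(x)$. ∎

In words, the piece of $f$ on a cell is the Lagrange interpolant of $f$ on that cell's window.

### 3.2 Discrete differentiation and integration

We recall the operators of [T]. Given $x\in[a,b]$, let $i$ be the number of design points strictly less than $x$. The *discrete derivative* of order $r\ge0$ is

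$$
(\Delta^r_nf)(x)=s!\,f[x_{i-s+1},\ldots,x_i,x],\qquad s=\min\{r,i\}.
$$

For $r\ge1$, define a weighting $W^r$ and a cumulative sum $C^r$ as follows. Both leave a function unchanged on $[a,x_r]$. For $x\in(x_i,x_{i+1}]$ with $i\ge r$,

$$
(W^ru)(x)=\frac{x-x_{i-r+1}}{r}\,u(x),\qquad (C^ru)(x)=\sum_{\ell=r}^i u(x_\ell)+u(x).
$$

The *discrete integrals* are $S^0_n=\mathrm{Id}$ and $S^r_n=S^{r-1}_nC^rW^r$. They are designed to undo differencing, which is confirmed by the same telescoping as in [T].

**Lemma 2.** *Every function $f$ on $[a,b]$ satisfies $S^k_n\Delta^k_nf=f$.*

*Proof.* For $1\le r\le k$, put $g=\Delta^{r-1}_nf$ and $u=W^r\Delta^r_nf$. On $[a,x_r]$ we have $u=g$. For $x\in(x_i,x_{i+1}]$ with $i\ge r$, (1) says that $u(x)=g(x)-g(x_i)$. Hence $C^ru$ telescopes to $g$, and $S^r_n\Delta^r_nf=S^{r-1}_n\Delta^{r-1}_nf$. Finally, $S^0_n\Delta^0_nf=f$. ∎

### 3.3 Constructing the basis

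**Theorem 1.** *Let $k\ge0$. Every $f\in\mathcal H^k_n$ satisfies*

$$
(\Delta^k_nf)(x)=(D^kf)(x)\quad\text{for } x\in(x_k,b], \tag{6}
$$

*where the range is all of $[a,b]$ if $k=0$. Moreover, on all of $[a,b]$,*

$$
\Delta^k_nh^k_j=1_{x_{j-1}}\quad\text{and}\quad h^k_j=S^k_n1_{x_{j-1}},\qquad j=k+2,\ldots,n. \tag{7}
$$

*Proof.* For $k=0$ all the operators are the identity, so let $k\ge1$. Take $x\in I_i$ with $x>x_k$. The $k$ design points preceding $x$ are $x_{(i-k):(i-1)}$, or $x_{(n-k+1):n}$ if $x>x_n$. Either way they lie in $X_i$. By Lemma 1, $f$ and $p_i$ agree at every center of $(\Delta^k_nf)(x)$, so (4) gives

$$
(\Delta^k_nf)(x)=(\Delta^k_np_i)(x)=D^kp_i=(D^kf)(x).
$$

This is (6). Taking $f=h^k_j$ gives $\Delta^k_nh^k_j=1_{x_{j-1}}$ on $(x_k,b]$. On $[a,x_k]$ both sides are zero, since $h^k_j$ vanishes there. Applying $S^k_n$ and Lemma 2 completes (7). ∎

## 4 Interpolation

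The coefficients of $f$ can be read off by comparing neighboring pieces.

**Theorem 2.** *For each $y\in\mathbb R^n$, there is exactly one $\alpha\in\mathbb R^n$ such that $f=\sum_i\alpha_ih^k_i$ satisfies $f(x_{1:n})=y$. It is given by*

$$
\alpha_i=\begin{cases}(\Delta^{k+1}_nf)(x_i) & \text{if } i\le k+1,\\[4pt] (\Delta^{k+1}_nf)(x_i)\cdot\dfrac{x_i-x_{i-k-1}}{k+1} & \text{if } i\ge k+2,\end{cases} \tag{8}
$$

*where the right-hand side depends on $f$ only through $y$.*

*Proof.* Let $f=\sum_i\alpha_ih^k_i$ for any $\alpha$. By Lemma 1, $p_{k+1}=\sum_{i\le k+1}\alpha_iq_i$ agrees with $f$ on $x_{1:(k+1)}$. Comparing with (3) gives $\alpha_i=(i-1)!\,f[x_1,\ldots,x_i]$ for $i\le k+1$.

For $i\ge k+2$, differentiate $\alpha_iq_i=p_i-p_{i-1}$ a total of $k$ times. By (4), Lemma 1 and (1),

$$
\alpha_i=k!\big(f[x_{i-k},\ldots,x_i]-f[x_{i-k-1},\ldots,x_{i-1}]\big)=k!\,(x_i-x_{i-k-1})\,f[x_{i-k-1},\ldots,x_i].
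$$

This proves (8). In particular, the linear map $\alpha\mapsto f(x_{1:n})$ on $\mathbb R^n$ is injective, and hence bijective. ∎

**Remark 1.** Let $f$ be any function, and let $p$ be its polynomial interpolant of degree at most $k$ on $X_i$. Applying (2) to $f-p$ shows that, for $x\notin X_i$, the equation $f[x_{i-k},\ldots,x_i,x]=0$ holds exactly when $f(x)=p(x)$. By Lemma 1 and Theorem 2, these equations, imposed for all $i$ and all $x\in I_i\setminus X_i$, characterize $\mathcal H^k_n$. This recovers Corollaries 2 and 3 of [T].

We can now prove the converse to (6), which completes Corollary 1 of [T].

**Corollary 1.** *If $f$ is a polynomial of degree at most $k$ on each cell and satisfies (6), then $f\in\mathcal H^k_n$.*

*Proof.* Subtract the interpolant from Theorem 2, which also satisfies (6). We may then assume $f(x_{1:n})=0$, and must show $f=0$. On $I_i$, the constant $D^kf$ equals $(\Delta^k_nf)(x_i)=0$. This settles the case $k=0$. For $k\ge1$, (6) now gives $\Delta^k_nf=0$ on $(x_{i-1},x_i]$, so $f=0$ there by (2). As $f$ is a polynomial on $I_i$, it vanishes on all of $I_i$. ∎

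## 5 Representation

### 5.1 Total variation functionals

**Theorem 3.** *For $k\ge0$ and $f\in\mathcal H^k_n$,*

$$
\mathrm{TV}(D^kf)=\sum_{i=k+2}^n\big|(\Delta^{k+1}_nf)(x_i)\big|\cdot\frac{x_i-x_{i-k-1}}{k+1}.
$$

*Proof.* By (5), $D^kf=\alpha_{k+1}+\sum_{i\ge k+2}\alpha_i1_{x_{i-1}}$. This step function has total variation $\sum_{i\ge k+2}|\alpha_i|$. Now use (8). ∎

### 5.2 $L_2$-Sobolev functionals

Let $\mathbb D^m_n\in\mathbb R^{(n-m)\times n}$ be the discrete derivative matrix, so that $d=\mathbb D^m_nf(x_{1:n})$ has entries

$$
d_s=m!\,f[x_s,\ldots,x_{s+m}],\qquad s=1,\ldots,n-m.
$$

Only $k-m+1$ of these divided differences fit inside any one window, and this is the reason for bandedness. The proof uses Lemma 1 and none of the other results above.

**Theorem 4.** *Let $1\le m\le k$. There is a symmetric positive semidefinite matrix $\mathbb V\in\mathbb R^{(n-m)\times(n-m)}$, determined by $k$, $m$, the design points and $[a,b]$, such that $\mathbb V_{st}=0$ for $|s-t|>k-m$ and*

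$$
\int_a^b(D^mf)(x)^2\,dx=\big\|\mathbb V^{1/2}\,\mathbb D^m_nf(x_{1:n})\big\|_2^2\quad\text{for all } f\in\mathcal H^k_n. \tag{9}
$$

*In particular, when $k=2m-1$, the matrix $\mathbb V$ has bandwidth $2m-1$: it vanishes outside its $2m-1$ central diagonals.*

*Proof.* Write $p_i$ in the form (3) with centers $X_i$, and differentiate $m$ times. The terms with $r<m$ disappear, so Lemma 1 gives

$$
(D^mf)(x)=\sum_{r=m}^k f[x_{i-k},\ldots,x_{i-k+r}]\cdot D^m\eta(x;x_{(i-k):(i-k+r-1)}),\qquad x\in I_i.
$$

By repeated use of (1), each divided difference here is a linear combination of $d_{i-k},\ldots,d_{i-m}$, with coefficients that do not depend on $f$. Collecting terms on each cell, we obtain piecewise polynomials $\phi_s$, not depending on $f$, such that

$$
D^mf=\sum_{s=1}^{n-m}d_s\phi_s,\qquad \phi_s=0\text{ on } I_i\text{ unless } i-k\le s\le i-m. \tag{10}
$$

Let $\mathbb V_{st}=\int_a^b\phi_s\phi_t$. This is a Gram matrix, so it is symmetric and positive semidefinite, and $\int_a^b(D^mf)^2=d^{\mathsf T}\mathbb Vd$. If $|s-t|>k-m$, then $\phi_s\phi_t=0$ on every cell by (10), so $\mathbb V_{st}=0$. ∎

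**Remark 2.** The case $k=2m-1$ is Theorem 5 of [T], and the matrix is the same. Indeed, the last nonzero entry in row $s$ of $\mathbb D^m_n$ is in column $s+m$, so $\mathbb D^m_n$ has full row rank. By Theorem 2, $d$ therefore ranges over all of $\mathbb R^{n-m}$, and only one symmetric matrix can represent the quadratic form in (9).

**Remark 3.** Let $L$ be any linear functional on functions over $[a,b]$. Then (10) gives

$$
L\big((D^mf)^2\big)=d^{\mathsf T}\mathbb V_Ld,\qquad (\mathbb V_L)_{st}=L(\phi_s\phi_t),
$$

and $\mathbb V_L$ is symmetric with the same band. If $L$ is nonnegative on squares, then $\mathbb V_L$ is positive semidefinite, and the form can be written as a squared norm as in (9). This is the representation in Theorem 6 of [T]. The formula for the entries takes the place of the $2m$-step recursion used there, which we do not need.

**The cubic case.** For $m=2$ and $k=3$, [T] gives $\mathbb V$ explicitly for evenly spaced points, and reports that symbolic computation had not produced a usefully simple form for arbitrary designs. Working one cell at a time supplies such a form. The calculation is in Appendix A.

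**Corollary 2.** *Let $m=2$, $k=3$ and $c_s=(x_s+x_{s+1}+x_{s+2})/3$. For $s=1,\ldots,n-3$, let $w_s$ and $\mu_s$ be the length and midpoint of the cell $I_{s+3}$. Then $\mathbb V$ is the sum over $s$ of the blocks*

$$
\frac{w_s}{(c_{s+1}-c_s)^2}\left\{\begin{pmatrix}c_{s+1}-\mu_s\\ \mu_s-c_s\end{pmatrix}\begin{pmatrix}c_{s+1}-\mu_s\\ \mu_s-c_s\end{pmatrix}^{\!\mathsf T}+\frac{w_s^2}{12}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\right\}, \tag{11}
$$

*with the $s$th block placed in rows and columns $s$ and $s+1$.*

**Remark 4.** As a check, take evenly spaced points with gap $v$, and $a=x_1$, $b=x_n$. The first block and all later blocks are, respectively,

$$
v\begin{pmatrix}3&-3/2\\-3/2&3\end{pmatrix}\quad\text{and}\quad v\begin{pmatrix}1/3&-5/6\\-5/6&7/3\end{pmatrix}.
$$

The assembled matrix has diagonal $v\,(3,\tfrac{10}3,\tfrac83,\ldots,\tfrac83,\tfrac73)$ and off-diagonal $v\,(-\tfrac32,-\tfrac56,\ldots,-\tfrac56)$. This agrees with the matrix in Section 12.3 of [T].

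## 6 Discussion

On each cell, a function in $\mathcal H^k_n$ is determined by $k+1$ consecutive values, so its $m$th derivative is determined by $k-m+1$ consecutive divided differences of order $m$. When $m=k$ there is a single such difference, which gives matching derivatives and the trend filtering penalty. When $k=2m-1$ there are $m$ of them, which gives a Sobolev matrix with $2m-1$ diagonals. The two phenomena, presented in [T] as different in nature, are thus two cases of the same local identity (10).

## A Proof of Corollary 2

Every polynomial $p$ of degree at most 3 satisfies $2p[x_s,x_{s+1},x_{s+2}]=(D^2p)(c_s)$. For degree at most 2 this is (4). For $p(x)=x^3$, both sides equal $2(x_s+x_{s+1}+x_{s+2})$.

The window of $I_{s+3}$ is $x_{s:(s+3)}$. By Lemma 1, the affine function $D^2p_{s+3}$ therefore takes the values $d_s$ at $c_s$ and $d_{s+1}$ at $c_{s+1}$. Hence

$$
(D^2f)(x)=\frac{(c_{s+1}-x)\,d_s+(x-c_s)\,d_{s+1}}{c_{s+1}-c_s},\qquad x\in I_{s+3}.
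$$

If $g$ is affine with slope $\beta$, the integral of $g^2$ over an interval of length $w$ and midpoint $\mu$ is $w\,(g(\mu)^2+w^2\beta^2/12)$. So the integral of $(D^2f)^2$ over $I_{s+3}$ is the quadratic form of (11) at $(d_s,d_{s+1})$. Summing over the cells and using the uniqueness in Remark 2 finishes the proof. ∎

## References

Davydov, O. (2023). Overlap splines and meshless finite difference methods. arXiv:2306.02391.

de Boor, C. (1975). How small can one make the derivatives of an interpolating function? *Journal of Approximation Theory*, 13, 105–116.

de Boor, C. (1976). Splines as linear combinations of B-splines: a survey. In *Approximation Theory II*, 1–47. Academic Press.

de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory*, 1, 46–69.

Favard, J. (1940). Sur l'interpolation. *Journal de Mathématiques Pures et Appliquées* (9), 19, 281–306.

Mangasarian, O. L. and Schumaker, L. L. (1971). Discrete splines via mathematical programming. *SIAM Journal on Control*, 9, 174–183.

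Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Annals of Statistics*, 42, 285–323.

[T] Tibshirani, R. J. (2020). Divided differences, falling factorials, and discrete splines: another look at trend filtering and related problems. arXiv:2003.03886. Published in *Foundations and Trends in Machine Learning*, 15(6), 694–846, 2022.

Wang, Y.-X., Smola, A. and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. *International Conference on Machine Learning*. arXiv:1405.0558.

Wood, S. N. (2017). P-splines with derivative based penalties and tensor product smoothing of unevenly distributed data. *Statistics and Computing*, 27, 985–989. arXiv:1605.02446.
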